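\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\g{\gamma}
\def\om{\omega}
\def\NN{\mathcal{N}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Lay}{Lay}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ST}{ST}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Internal Neuron Attributions: Characterization of Path Methods,\\ Uniqueness of Conductance, and Optimal Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integrated Gradients (IG) is widely used to score the hidden units of a network, yet its axiomatic theory mostly concerns input features. We determine which implementation invariant neuron attributions are possible and how stable they can be. The main axioms are completeness and \emph{consistency}: a neuron that is only copied to the next layer keeps its score.
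1) These two axioms, with no linearity or continuity, force a neuron's score to be an additive functional of the gradient flowing through it.
2) On smooth networks, the methods that are also bounded and correct on additive neurons are exactly the ensembles of path methods. Invariance under affine re-encoding of the input leaves only IG conductance.
3) No complete, consistent method that is correct on additive neurons has a Lipschitz bound valid for all $1$-Lipschitz networks. On $[0,1]^n$, the best possible modulus of continuity is $\Theta(\sqrt n\,\delta\log(e/\delta))$, for smooth networks and for ReLU networks without ties.
4) If gradients are $\beta$-Lipschitz, the best Lipschitz constant is $\Theta(\sqrt n\log(e\beta))$, whereas conductance and all other scale invariant methods need $\Omega(\sqrt n\,\beta)$. One explicit ensemble of monotone paths attains the optimal rates.
\end{abstract}

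\section{Introduction}

An attribution method divides a change in a model's output among the parts of the computation. The parts may be input features, or they may be hidden neurons, as in pruning and circuit discovery \citep{hanna}. Hidden neurons are scored in many ways, including relevance propagation \citep{bach,deeplift}, activation patching \citep{vig} and Shapley values \citep{neuronshapley}. Conductance \citep{dhamdhere} extends Integrated Gradients (IG) to neurons by the chain rule.

\citet{sty} motivated IG by asserting that their axioms are met only by methods that integrate gradients along paths. \citet{lhr} refuted this assertion for monotone paths and restored it under an additional positivity axiom. They also showed that IG need not be Lipschitz in the input, bounded its Lipschitz constant for smooth models, and extended conductance to image patches. We ask their first two questions about neurons. Must a neuron attribution integrate gradients along paths? If so, can a better choice of paths make it stable?

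\medskip
\noindent\textbf{Contributions.} We show that asking for scores at all layers at once is what forces gradients and paths. Completeness and consistency imply that, for a given model, a score depends only on the gradient flowing through the neuron (Theorem~\ref{structure}). For smooth networks this leads to a characterization of path ensembles that assumes neither linearity nor positivity (Theorem~\ref{paths}), and to two characterizations of conductance (Theorem~\ref{unique}).

Our main quantitative result, Theorem~\ref{stable}, finds the optimal stability of a neuron attribution up to an absolute constant, simultaneously in the dimension, the size of the perturbation and the curvature of the network. The lower bound applies to every method satisfying three algebraic axioms. It needs to perturb only one feature and observe only one neuron. This separates neurons from input features, whose Shapley values are $2$-Lipschitz on every $1$-Lipschitz model. The matching upper bound comes from a new path ensemble. It gives up affine scale invariance, and Theorem~\ref{asi} shows that it must. Complete proofs are in the appendices.

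\section{Background}

\subsection{Neuron Attribution Methods and Conductance}

Inputs $x$ and baselines $x'$ lie in $K=[0,1]^n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Cutting a network at a layer of $m$ neurons factors the model as $F=G\circ H$.

\begin{definition}[Layer]
A layer is a pair $(H,G)$ of maps $H:\R^n\to\R^m$ and $G:\R^m\to\R$, for any $m\ge1$. It \emph{computes} $F=G\circ H$. It is \emph{smooth} if $H$ and $G$ are $C^\infty$. It is a \emph{ReLU layer} if $H$ and $G$ are piecewise linear, that is, continuous and affine on each cell of a finite hyperplane arrangement. A ReLU layer is \emph{tie-free} if $G$ is affine near $H(y)$ for almost every $y$.
\end{definition}

The piecewise linear maps are those computed by ReLU networks \citep{arora}. A layer is tie-free whenever no later ReLU has a pre-activation that vanishes on a set of inputs of positive measure.

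\begin{definition}[Neuron Attribution Method]
A neuron attribution method (NAM) on a class of layers assigns a vector $A(x,x',H,G)\in\R^m$ to each $x,x'\in K$ and each layer $(H,G)$ in the class.
\end{definition}

Implementation invariance is built in: $A$ sees the functions $H$ and $G$, not the way they are computed. Taking $H=\mathrm{id}$ gives a baseline attribution method for input features in the sense of \citet{lhr}. We omit arguments that are fixed.

The \emph{field} of neuron $j$ is the part of $\nabla F$ that passes through it:
\[
\om_j(y)=\partial_jG(H(y))\,\nabla H_j(y),\qquad \sum_j\om_j=\nabla F .
\]
For a smooth layer this is a smooth vector field. For a tie-free ReLU layer it is a \emph{step field}, meaning that it is constant on each open cell of a finite hyperplane arrangement. Step fields that agree almost everywhere are identified. For a Lipschitz path $\g$, write $\int_\g\om=\int\om(\g(t))\cdot\dot\g(t)\,dt$.

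\begin{definition}[Path Method, Conductance]
On smooth layers, a path $\g:[0,1]\to K$ from $x'$ to $x$ gives the scores
\[
A_j^\g(x,x',H,G)=\int_\g\om_j=\int_0^1\partial_jG(H(\g(t)))\,\frac{d}{dt}H_j(\g(t))\,dt .
\]
Conductance is the method with $\g(t)=x'+t(x-x')$.
\end{definition}

This form of conductance is due to \citet{shrikumar}. When $H=\mathrm{id}$, conductance is IG.

\subsection{What should a neuron attribution satisfy?}

We call a NAM \emph{admissible} if it satisfies the following three axioms.

\begin{enumerate}
\item \emph{Completeness}: $\sum_jA_j(x,x',H,G)=F(x)-F(x')$.
\item \emph{Consistency}: Let $\Phi:\R^m\to\R^{m'}$ satisfy $\Phi_k(z)=z_j$, with no other component depending on $z_j$. Then $A_j(H,G\circ\Phi)=A_k(\Phi\circ H,G)$ whenever both layers are in the class.
\item \emph{Calibration}: If $G(z)-z_j$ does not depend on $z_j$, then $A_j=H_j(x)-H_j(x')$.
\end{enumerate}

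In Axiom 2, neuron $j$ bypasses the block $\Phi$ on a wire that nothing reads. Its score should not depend on where the wire is cut. This holds for any rule that gives each edge of a computation graph one score and is complete on every cut. Axiom 3 credits a neuron that is simply added to the output with its own change.

The remaining axioms are assumed only where they are named.

\begin{enumerate}
\setcounter{enumi}{3}
\item \emph{Linearity}: $A$ is linear in $G$.
\item \emph{Boundedness} (smooth layers): For each $x,x'$ there is $\kappa<\infty$ such that every layer satisfies $|A_j|\le\kappa\,\max_K\|DH\|\,\max_{H(K)}|\nabla G|$.
\item \emph{Affine Invariance}: $A(Lx,Lx',H\circ L^{-1},G)=A(x,x',H,G)$ for every invertible affine map $L$ with $x,x',Lx,Lx'\in K$.
\item \emph{Affine Scale Invariance (ASI)}: Axiom 6 holds for the maps $L$ that act on a single coordinate.
\end{enumerate}

Axiom 6 concerns a re-encoding of the input, such as whitening, that the first weights undo. Every neuron still takes the same value on the same datum.

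\subsection{Previous Characterizations and Related Methods}

For input features, \citet{friedman} and \citet{lhr} obtain ensembles of monotone paths from completeness, linearity, dummy and positivity. \citet{four} characterize IG in four ways, each assuming linearity or a path. These build on cost-sharing results such as \citet{billera}, whose use of linear changes of variables anticipates Axiom 6.

For neurons, \citet{dhamdhere} justify conductance as the refinement of a given path method, and Axiom 3 is a version of their linearity check. We do not assume a path. Axiom 2 adapts the boundary consistency of Shapley Flow \citep{wang}, a method defined from a fixed graph. \citet{hu} give related compatibility conditions, which conductance and Owen values both satisfy.

The fragility of attributions is well documented \citep{fragile}, and \citet{lin} prove Lipschitz bounds for removal-based feature attributions. The nearest relatives of our lower bound come from metric geometry. Transportation cost on a grid does not embed in $L_1$ with bounded distortion \citep{naor}, and the sharp distortion is logarithmic in the number of grid points \citep{go,gory}. Flows that vary stably in total variation would give such an embedding, so the obstruction is of the same kind. Our proof is direct and does not use those results. It has to produce a single neuron, control curvature, and handle functionals that may be discontinuous.

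Our upper bound uses the shifted-density argument of randomized smoothing \citep{cohen} at all scales, in the spirit of the randomly shifted grids of \citet{indyk}. Other random paths have been used for IG by \citet{jeon}.

\section{Establishing Uniqueness Claims with Consistency}

\subsection{Completeness and Consistency Force Gradients}

In the next theorem, ``function'' and ``field'' mean smooth function and smooth field for smooth layers. They mean piecewise linear function and step field for tie-free ReLU layers. A real functional $T$ on fields is \emph{additive} if $T(\om+\om')=T(\om)+T(\om')$.

\begin{theorem}[Structure Theorem]\label{structure}
Let $A$ be a NAM on smooth layers or on tie-free ReLU layers. The following are equivalent:
\begin{enumerate}
\item $A$ satisfies completeness and consistency.
\item For each $x,x',F$ there is an additive functional $T_F^{x,x'}$ on fields, with $T_F^{x,x'}(\nabla F)=F(x)-F(x')$, such that every layer computing $F$ satisfies
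\[
A_j(x,x',H,G)=T_F^{x,x'}(\om_j).
\]
\end{enumerate}
The functionals are unique. Such a method satisfies calibration if and only if
\begin{equation}\label{exact}
T_F^{x,x'}(\nabla h)=h(x)-h(x')\quad\text{for all functions }F,h .
\end{equation}
If it satisfies linearity, then $T_F^{x,x'}$ does not depend on $F$, and calibration follows.
\end{theorem}

Here is the idea. Consistency shows that a score is determined by $F$, the neuron's value, and the response of the output when that neuron alone is perturbed. Now split the neuron into two copies. Completeness makes the score additive in the response. A second-order response $w^2$ can be implemented as a product $w_1w_2$, which ignores a perturbation of either copy alone. So only the first derivative can receive credit. See Appendix~\ref{appstructure}.

\begin{corollary}\label{extension}
Consider a baseline attribution method on smooth models that is complete, is linear, and gives feature $i$ zero credit when $\partial_iF\equiv0$. It has exactly one complete, consistent, linear extension to smooth layers. The extension of IG is conductance.
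\end{corollary}

The restriction to tie-free layers cannot be removed. The reason is redundancy: three neurons can determine the output together while none has any effect alone.

\begin{proposition}\label{ties}
No NAM on the class of all ReLU layers satisfies completeness and consistency.
\end{proposition}

\citet{sty} observed that DeepLIFT and relevance propagation depend on the implementation. By Proposition~\ref{ties}, so does every edge-scoring rule that is complete on every cut of every ReLU network.

\subsection{Characterizing Path Methods}

Let $\Gamma_\ell(x,x')$ be the set of $\ell$-Lipschitz paths $[0,1]\to K$ from $x'$ to $x$, with the uniform topology. Up to parametrization, these are the paths of length at most $\ell$.

\begin{theorem}[Characterization of Path Ensembles]\label{paths}
For a NAM $A$ on smooth layers, the following are equivalent:
\begin{enumerate}
\item $A$ is admissible and bounded.
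\item For each $x,x'$ there are $\ell<\infty$ and Borel probability measures $\mu_F$ on $\Gamma_\ell(x,x')$, one for each model $F$, such that every layer computing $F$ satisfies
\[
A(x,x',H,G)=\int A^\g(x,x',H,G)\,d\mu_F(\g).
\]
\end{enumerate}
Such a method is linear if and only if $\mu_F$ can be chosen independently of $F$.
\end{theorem}

The paths may adapt to the model, as in Guided IG \citep{guided}, but one ensemble must serve every neuron of every implementation. Conjecture~1 of \citet{lhr} proposes ensembles of non-monotone paths of bounded length for input features. Theorem~\ref{paths} reaches that form for neurons without linearity. It differs from the conjecture in assuming boundedness and in allowing Lipschitz paths. The proof, in Appendix~\ref{apppaths}, combines Theorem~\ref{structure} with the decomposition of divergence-free measures by \citet{smirnov}.

\subsection{Characterizing Conductance}

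\begin{theorem}[Uniqueness of Conductance]\label{unique}
For a NAM $A$ on smooth layers, the following are equivalent:
\begin{enumerate}
\item $A$ is conductance.
\item $A$ satisfies completeness, consistency, linearity and affine invariance.
\item $A$ is admissible, bounded and affine invariant.
\end{enumerate}
\end{theorem}

The second condition contains no continuity or positivity, and the third contains no linearity. Neither assumes that the input layer is scored by IG. The proof in Appendix~\ref{appunique} repeatedly contracts the input space toward the line through $x'$ and $x$.

\section{Lipschitz Continuity}

\subsection{The Optimal Modulus of Continuity}

An unstable network may deserve an unstable explanation, so we consider only networks that are stable on both sides of the layer. For $1\le\beta\le\infty$, let $\NN_\beta$ be the set of smooth layers for which $H$ and $G$ are $1$-Lipschitz and $DH$ and $\nabla G$ are $\beta$-Lipschitz. When $\beta=\infty$ the second condition is void. Let $\NN_{\rm ReLU}$ be the set of tie-free ReLU layers for which $H$ and $G$ are $1$-Lipschitz.

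\begin{definition}[Soft-Threshold Conductance]
Let $Z_1,\dots,Z_n$ be independent, each with density $2\sin^2(\pi z)$ on $[1,2]$. Define a random path by
\[
\g_i(t)=x_i'+\operatorname{sign}(x_i-x_i')\,\big(|x_i-x_i'|-(1-t)Z_i\big)_+ .
\]
Soft-threshold conductance is $\ST_j(x,x',H,G)=\E\int_\g\om_j$. A step field is evaluated at $y$ by its limit along $y+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ as $\varepsilon\downarrow0$, a lexicographic rule as in \citet{nesterov}.
\end{definition}

Read backward from $x$, each feature moves toward its baseline at a random speed and stops on arrival. The paths are monotone and the speeds are exchangeable. So for the inputs of smooth models, $\ST$ satisfies the six axioms of \citet{sty} and the non-decreasing positivity of \citet{lhr}. One draw of $(Z,t)$, with one forward-mode and one backward pass, gives an unbiased estimate for every neuron of a smooth network. The bounds below concern the exact expectation.

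\begin{theorem}[Optimal Stability]\label{stable}
There is an absolute constant $c>0$ for which the following holds. Let $n\ge2$, $x'\in K$, $0<\delta\le1$ and $1\le\beta\le\infty$, and put
\[
\Lambda=\sqrt n\;\delta\,\log\big(e\min\{\beta,1/\delta\}\big).
\]
\begin{enumerate}
\item Let $A$ be any admissible NAM on smooth layers. Let $F$ be any smooth model with $|\nabla F|\le1/4$ and $\|\nabla^2F\|\le\beta/8$. There are a layer in $\NN_\beta$ with $n+1$ neurons that computes $F$, and inputs $x,\bar x\in K$ that differ in one coordinate by at most $\delta$, such that
\[
|A_1(x,x',H,G)-A_1(\bar x,x',H,G)|\ge c\Lambda .
\]
\item $\ST$ is admissible. For every layer in $\NN_\beta$ and all $x,\bar x\in K$ with $|x-\bar x|\le\delta$,
\[
\sum_j|\ST_j(x,x',H,G)-\ST_j(\bar x,x',H,G)|\le40\Lambda .
\]
\item Both statements hold for NAMs on tie-free ReLU layers, with $\beta=\infty$, with $\NN_{\rm ReLU}$ in place of $\NN_\beta$, and with any $\frac14$-Lipschitz piecewise linear $F$.
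\end{enumerate}
\end{theorem}

The lower bound is for one neuron and the upper bound is for the sum over a layer of any width. So the rate is optimal in every $\ell_p$ norm on scores. Three cases are worth stating separately.

\begin{itemize}
\item With $\beta=\infty$ and $\delta\to0$, no admissible method has a Lipschitz constant controlled by those of $H$ and $G$, even for two features.
\item With $\beta=\delta=1$, changing one feature can move a neuron's score by $c\sqrt n$, although neither the activations nor the output move by more than $1$. No conductance score in this class exceeds $\sqrt n$ in absolute value.
\item With $\beta<\infty$, the best Lipschitz constant on $\NN_\beta$ has order $\sqrt n\log(e\beta)$.
\end{itemize}

We sketch the lower bound. We construct bounded periodic fields $V_1,\dots,V_n$ whose finite differences, with $V_i$ differenced in direction $i$, add up to a gradient $\nabla\phi$. The function $\phi$ has a spike to which every pair of features and every dyadic scale contribute equally. By \eqref{exact}, every admissible method registers this spike exactly. Averaging over its position shows that the score of some translate of some $V_i$ changes quickly with $x_i$. Finally, $V_i$ is a sum of eight single-neuron fields. Appendices~\ref{applower}--\ref{apprelu} give the proof.

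\subsection{The Cost of Affine Scale Invariance}

The Lipschitz bound for IG in \citet[Theorem 4]{lhr} grows linearly with the curvature. For neurons, ASI forces linear growth.

\begin{theorem}\label{asi}
Let $n,\delta,\beta$ be as in Theorem~\ref{stable}, and put $\Lambda'=\sqrt n\min\{1,\beta\delta\}$. On $\NN_\beta$, conductance changes by at most $2\Lambda'$ in $\ell_1$ norm when the input moves by at most $\delta$. Conversely, let $A$ be an admissible NAM on smooth layers that satisfies ASI, and let $x'=0$. Then some score of some layer in $\NN_\beta$ differs by at least $c\Lambda'$ at two inputs within distance $\delta$, where $c>0$ is absolute.
\end{theorem}

Thus conductance is optimal up to a constant among scale invariant methods. Dropping ASI improves the dependence on curvature from $\beta$ to $\log(e\beta)$.

\subsection{Remarks on the Axioms}

Any two of Axioms 1--3 allow each score to be $2$-Lipschitz in $x$ on all of $\NN_\infty$, in every dimension.

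\begin{itemize}
\item Activation patching, $A_j=G(H(x))-G\big(H(x)+(H_j(x')-H_j(x))e_j\big)$, is consistent and calibrated. It is a difference of two $1$-Lipschitz functions.
\item The Shapley value of $G$ with input $H(x)$ and baseline $H(x')$ is complete and calibrated. It is an average of such differences.
\item Let $p$ maximize $|\nabla F|$ on $K$, and put $T_F^{x,x'}(\om)=(F(x)-F(x'))\,\om(p)\cdot\nabla F(p)/|\nabla F(p)|^2$, or $0$ if $\nabla F(p)=0$. By Theorem~\ref{structure} this method is complete and consistent. Its scores are $1$-Lipschitz, because $F$ is $|\nabla F(p)|$-Lipschitz on $K$ and $|\om_j|\le1$.
\end{itemize}

\section{Summary}

Completeness and consistency force a neuron attribution to depend on the network only through the model and the neuron's gradient field. On smooth networks, calibration and boundedness then give exactly the path ensembles, and affine invariance gives exactly conductance. No admissible method inherits the Lipschitz continuity of the network, and soft-threshold conductance achieves the best possible modulus up to an absolute constant. These are worst-case results. How much soft-threshold conductance gains on trained networks is an empirical question that we have not tested.

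\appendix
\section*{Appendix}

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\om^{(i)}$ for the $i$-th component of a field. An additive functional commutes with rational scalars, and we use this without comment.

\section{Proofs of Theorem~\ref{structure}, Corollary~\ref{extension} and Proposition~\ref{ties}}\label{appstructure}

\begin{proof}[Proof of Theorem~\ref{structure}]
$2)\to1)$: Completeness follows from $\sum_j\om_j=\nabla F$. In Axiom 2 we have $\Phi(z+we_j)=\Phi(z)+we_k$. So the two layers compute the same model, and the two neurons have the same field.

$1)\to2)$: Fix $x,x',F$. A \emph{response} is a function $\Delta(y,w)$ on $\R^n\times\R^r$ with $\Delta(y,0)=0$. In the ReLU case we also require that it be affine near $(y,0)$ for almost every $y$. For $h:\R^n\to\R^r$, define the layer
\[
\Lay(h,\Delta):\qquad H(y)=(h(y),y),\qquad G(z,y)=F(y)+\Delta(y,z-h(y)).
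\]
It belongs to the class and computes $F$. For $r=1$, let $s(h,\Delta)$ be the score of its first neuron.

\emph{Step 1: reduction to one neuron.} Let $(H,G)$ be any layer computing $F$. Define the response of neuron $j$ by $\Delta_j(y,w)=G(H(y)+we_j)-F(y)$. Let $\Phi(z,y)$ be the vector $H(y)$ with its $j$-th entry replaced by the scalar $z$. Then $\Phi\circ(H_j,\mathrm{id})=H$, and $((H_j,\mathrm{id}),G\circ\Phi)=\Lay(H_j,\Delta_j)$. Consistency gives
\begin{equation}\label{single}
A_j(H,G)=s(H_j,\Delta_j).
\end{equation}

\emph{Step 2: splitting a neuron.} Let $h$ be scalar and let $Q(y,w_1,w_2)$ be a response. Compare $\Lay((h,h),Q)$ with $\Lay(h,Q(y,w,w))$. In both layers, the neuron carrying $y_i$ has the response
\[
F(y+we_i)-F(y)+Q(y+we_i,d,d),\qquad d=h(y)-h(y+we_i).
\]
By \eqref{single} it has the same score in both. Subtracting the two completeness identities gives
\begin{equation}\label{split}
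s\big(h,Q(y,w,w)\big)=s\big(h,Q(y,w,0)\big)+s\big(h,Q(y,0,w)\big).
\end{equation}
Taking $Q=\Delta(y,w_1)+\Delta'(y,w_2)$ shows that $s(h,\cdot)$ is additive. In particular $s(h,0)=0$.

\emph{Step 3: only the slope matters.} Call $g(y)=\partial_w\Delta(y,0)$ the \emph{slope} of a response with $r=1$. Suppose it is zero. In the smooth case, Taylor's formula gives $\Delta=w^2U(y,w)$ with $U$ smooth, and we put $Q=w_1w_2U(y,w_1)$. In the ReLU case, $\Delta$ vanishes near $(y,0)$ for almost every $y$, and we put $Q=\Delta(y,\med(0,w_1,w_2))$, where $\med$ is the median. In both cases $Q$ is a response, it equals $\Delta$ on $w_1=w_2$, and it vanishes when $w_1w_2=0$. So \eqref{split} gives $s(h,\Delta)=0$.

By additivity, $s(h,\Delta)=B(g,h)$ for a functional $B$ that is additive in $g$. Every smooth $g$ is a slope, namely that of $g(y)w$. Every step function $g$ is also a slope. Write each open cell as $P=\{\lambda_1>0,\dots,\lambda_k>0\}$ with $\lambda_1,\dots,\lambda_k$ affine and of unit gradient, and let $g_P$ be the value of $g$ on $P$. Put $\rho_P=(\min\{1,\lambda_1,\dots,\lambda_k\})_+$ and
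\begin{equation}\label{plresponse}
\Delta_g(y,w)=\sum_Pg_P\,\med(-\rho_P(y),w,\rho_P(y)).
\end{equation}
This is a response with slope $g$. On $P\times\R$ only the term of $P$ can be nonzero, so $\Delta_g$ is $\sup|g|$-Lipschitz.

\emph{Step 4: the chain rule.} Define the additive functional $T(\om)=\sum_iB(\om^{(i)},y_i)$. In $\Lay(h,\Delta)$, the neuron carrying $y_i$ has slope $\partial_iF-g\,\partial_ih$. By \eqref{single}, completeness for this layer reads
\[
B(g,h)+T(\nabla F-g\nabla h)=F(x)-F(x').
\]
Taking $g=0$ gives $T(\nabla F)=F(x)-F(x')$. Hence $B(g,h)=T(g\nabla h)$, and \eqref{single} becomes $A_j=T(\om_j)$. (The form $B(g,h)$ is analogous to a metric current in the sense of \citet{ak}. Here its chain rule is obtained without continuity.)

\emph{Step 5: the remaining claims.} Each $g\nabla h$ is the field of a neuron in a layer computing $F$, and each field is a sum of fields $g\nabla y_i$. So $T$ is unique.

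A neuron as in Axiom 3 has field $\nabla H_j$, and the first neuron of $\Lay(h,w)$ is such a neuron for every $h$. So calibration is equivalent to \eqref{exact}.

Under linearity, split the $G$ of $\Lay(h,\Delta)$ into its two summands. This gives $T_F(g\nabla h)=T_F(0)+T_0(g\nabla h)$, so $T_F=T_0$ for all $F$. Therefore $T_F(\nabla h)=T_h(\nabla h)=h(x)-h(x')$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{extension}]
Let $A^0$ be the given method. As in \citet[Lemma 1]{lhr}, $A^0_i(F)$ depends only on $\partial_iF$, by linearity and the zero-credit condition. For a smooth field $\om$, choose smooth $F_i$ with $\partial_iF_i=\om^{(i)}$ and put $T(\om)=\sum_iA_i^0(F_i)$. This is well defined and linear, and it satisfies \eqref{exact} by completeness. So $A_j=T(\om_j)$ is an extension of the required kind. By Theorem~\ref{structure}, any such extension has a functional $T'$, independent of $F$, with $T'(\partial_iF\,e_i)=A_i^0(F)$. Hence $T'=T$.
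\end{proof}

\begin{proof}[Proof of Proposition~\ref{ties}]
Step 1 remains valid on all ReLU layers once the affineness requirement on responses is dropped. Choose $x_1\ne x_1'$. Let $H$ consist of $m$ copies of $y_1$, where $m\in\{3,4\}$, and let $G(z)=\med(z_1,z_2,z_3)$. Both layers compute $F=y_1$, and every $\Delta_j$ is zero. By \eqref{single} all their neurons have one common score $s$. Completeness gives $3s=4s=x_1-x_1'\neq0$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{paths}}\label{apppaths}

We use the following form of \citet[Theorem A]{smirnov}. \emph{Let $\nu\neq0$ be a finite $\R^n$-valued Borel measure on $\R^n$ with zero distributional divergence, and let $l>0$. There is a positive Borel measure $\eta$ on the $1$-Lipschitz curves $\zeta:[0,l]\to\operatorname{supp}\nu$ such that $\int\om\cdot d\nu=\int(\int_\zeta\om)\,d\eta(\zeta)$ for every test field $\om$, and the images of $\eta$ under $\zeta\mapsto\zeta(0)$ and $\zeta\mapsto\zeta(l)$ both equal $|\nu|/l$.}

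\begin{proof}
$2)\to1)$: The functional $\om\mapsto\int(\int_\g\om)\,d\mu_F$ is additive and satisfies \eqref{exact}, so $A$ is admissible by Theorem~\ref{structure}. It is bounded with $\kappa=\ell$.

$1)\to2)$: Fix $x,x'$. For a positive integer $k$, apply boundedness to $\Lay(y_i,kg(y)w)$. Here $\|DH\|=\sqrt2$ and $\nabla G(H(y))=(kg,\nabla F-kg\,e_i)$, so
\[
k\,|T_F(ge_i)|\le\sqrt2\,\kappa\Big(\max_K|\nabla F|+\sqrt2\,k\max_K|g|\Big).
\]
Divide by $k$, let $k\to\infty$, and sum over $i$. For every $F$ we obtain
\begin{equation}\label{mass}
|T_F(\om)|\le2n\kappa\max_K|\om| .
\end{equation}
So $T_F$ depends only on $\om|_K$ and is continuous, hence linear. By the Riesz theorem it is a vector measure on $K$ of mass at most $2n\kappa$. Subtract integration along the segment $[x',x]$ and call the result $\nu$. By \eqref{exact}, $\nu$ has zero divergence. Its mass $l$ is at most $2n\kappa+\sqrt n$. Put $\ell=3(2n\kappa+\sqrt n)$.

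If $\nu=0$, let $\mu_F$ be the point mass at the segment. Otherwise apply Smirnov's theorem with this $l$, so that $\eta$ is a probability measure. Given $\zeta$, let $\g_\zeta$ follow $[x',\zeta(0)]$, then $\zeta$, then $[\zeta(l),x']$, then $[x',x]$. We allot time $l/(l+3\sqrt n)$ to $\zeta$ and time $\sqrt n/(l+3\sqrt n)$ to each segment. Then $\g_\zeta$ is $(l+3\sqrt n)$-Lipschitz and depends continuously on $\zeta$. After replacing $\ell$ by $\ell+\sqrt n$, it lies in $\Gamma_\ell(x,x')$.

Since $\zeta(0)$ and $\zeta(l)$ have the same law, the first and third pieces cancel on average. Thus
\[
\int\Big(\int_{\g_\zeta}\om\Big)d\eta=\int\om\cdot d\nu+\int_{[x',x]}\om=T_F(\om).
\]
Let $\mu_F$ be the law of $\g_\zeta$. If $A$ is linear, $T_F$ does not depend on $F$, so one measure serves all $F$. The converse holds because each $A^\g$ is linear in $G$.
\end{proof}

\section{Proof of Theorem~\ref{unique}}\label{appunique}

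For an affine map $L$, put $L^*\om=(DL)^\top(\om\circ L)$. If neuron $j$ of $(H,G)$ has field $\om_j$, then neuron $j$ of $(H\circ L,G)$ has field $L^*\om_j$. By the uniqueness in Theorem~\ref{structure}, invariance under $L$ gives
\begin{equation}\label{pull}
T_F^{Lx,Lx'}(\om)=T_{F\circ L}^{x,x'}(L^*\om).
\end{equation}

\begin{proof}
Conductance is linear, and it is admissible and bounded by Theorem~\ref{paths}. It is affine invariant because affine maps preserve segments. So 1) implies 2) and 3).

Assume 2) or 3). In either case \eqref{exact} holds. Fix $x,x'$, and let $P$ be the orthogonal projection onto their affine hull. Put $L=(\mathrm{id}+P)/2$. Then $L$ is invertible, fixes $x$ and $x'$, and satisfies $PL=P$ and $L^k=P+2^{-k}(\mathrm{id}-P)$.

Let $\om$ be a smooth field. Then $P^*\om=\nabla h$, where $h(y)=\int_{[x',Py]}\om$. So $T_F(P^*\om)=\int_{[x',x]}\om$ for every $F$. The fields $\xi_k=(L^k)^*\om-P^*\om$ are $O(2^{-k})$ on each compact set, as is each of their derivatives.

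Under 3), equations \eqref{pull} and \eqref{mass} give
\[
\Big|T_F(\om)-\int_{[x',x]}\om\Big|=|T_{F\circ L^k}(\xi_k)|\le2n\kappa\max_K|\xi_k|\longrightarrow0 .
\]

Under 2), $T=T_F$ is independent of $F$. The series $\xi=\sum_{k\ge0}\xi_k$ is a smooth field. Since $L^*\xi_k=\xi_{k+1}$, we have $\xi-L^*\xi=\om-P^*\om$. By \eqref{pull}, $T$ vanishes on the left side. So $T(\om)=T(P^*\om)=\int_{[x',x]}\om$.
\end{proof}

\section{Proof of Theorem~\ref{stable}, Part 1}\label{applower}

\begin{lemma}\label{lower}
Let $n\ge2$, $0<\delta\le1$ and $1\le R\le1/\delta$. For $x\in K$, let $T^x$ be an additive functional on smooth fields with $T^x(\nabla\phi)=\phi(x)-\phi(x')$ for all smooth $\phi$. Then there are smooth $g,h$ with
\begin{equation}\label{gh}
|g|\le1,\quad|\nabla g|\le CR,\quad\|\nabla^2g\|\le CR^2,\quad|\nabla h|\le C,\quad\|\nabla^2h\|\le CR,
\end{equation}
and points $x,\bar x\in K$ that differ in one coordinate by at most $\delta$, such that
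\[
|(T^x-T^{\bar x})(g\nabla h)|\ge\tfrac1{640}\sqrt n\,\delta\log(eR).
\]
\end{lemma}

\begin{proof}
Put $J=1+\lfloor\log_2R\rfloor$ and $N=2^{J+1}$. Then $N\le4R$ and $J\ge\frac12\log(eR)$. The scale $r$ will range over the $J$ values $1,2,4,\dots,2^{J-1}$.

\emph{Step 1: one sequence for each scale.} Fix a smooth $\Psi$ supported in $(-2,2)$ with $\Psi(t)=t$ on $[0,1]$. Define $N$-periodic sequences by
\[
\Psi_r[a]=r\Psi(a/r)\quad(|a|\le N/2),\qquad\psi_r[a]=\Psi_r[a+1]-\Psi_r[a].
\]
Since $2r\le N/2$, the sequence $\Psi_r$ samples a smooth periodic function whose second derivative is at most $C/r$ in absolute value. Hence
\[
\psi_r[0]=1,\qquad\sum_{a=0}^{N-1}\psi_r[a]=0,\qquad|\psi_r[b+1]-\psi_r[b]|\le C/r .
\]
Put $u_a[b]=\sum_r\Psi_r[a]\psi_r[b]$. Since $|\Psi(t)|\le C|t|$, for $|a|\le N/2$ we have
\begin{equation}\label{increments}
|u_a[b+1]-u_a[b]|\le C\sum_r|\Psi(a/r)|\le C\sum_{r>|a|/2}\frac{|a|}{r}\le C .
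\end{equation}
By periodicity the final bound holds for all $a$. It does not grow with the number of scales.

\emph{Step 2: the fields.} Fix a smooth $\chi\ge0$ supported in $(-1,1)$ with $\sum_{a\in\Z}\chi(t-a)=1$. For an $N$-periodic sequence $u$, define the smooth $1$-periodic function
\[
\tilde u(t)=\sum_{a\in\Z}u[a]\,\chi(Nt-a).
\]
Directly from the definition,
\begin{equation}\label{interp}
\tilde\psi_r(0)=1,\qquad\sum_{a=0}^{N-1}\tilde\psi_r(t-a/N)=0,\qquad\tilde\Psi_r(t+1/N)-\tilde\Psi_r(t)=\tilde\psi_r(t).
\end{equation}
Set
\[
V_i(y)=\frac1{N\sqrt n}\sum_r\tilde\Psi_r(y_i)\sum_{j\ne i}\tilde\psi_r'(y_j)\,e_j,\qquad
\phi(y)=\frac1{N\sqrt n}\sum_r\sum_{i<j}\tilde\psi_r(y_i)\tilde\psi_r(y_j).
\]
By \eqref{interp} and the product rule,
\begin{equation}\label{divergence}
\sum_i\big(V_i(y+e_i/N)-V_i(y)\big)=\nabla\phi(y),\qquad\phi(0)=\frac{J\,n(n-1)}{2N\sqrt n}.
\end{equation}

\emph{Step 3: averaging.} Let $p$ range over the grid $\{0,\frac1N,\dots,\frac{N-1}N\}^n$, and let $\oplus$ be addition modulo $1$. Put $V_{i,p}=V_i(\cdot-p)$. Re-indexing the finite sum and using \eqref{divergence} gives
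\begin{align*}
\sum_p\sum_i\big(T^{p\oplus e_i/N}-T^p\big)(V_{i,p})
&=\sum_pT^p\Big(\sum_i\big(V_i(\cdot-p+e_i/N)-V_i(\cdot-p)\big)\Big)\\
&=\sum_p\big(\phi(0)-\phi(x'-p)\big)=N^n\phi(0).
\end{align*}
The last equality uses the middle identity in \eqref{interp}.

Let $D$ be the largest value of $|(T^{q+e_i/N}-T^q)(V_{i,p})|$ over all $i$ and all grid points $p,q$ with $q_i<\frac{N-1}N$. For each $i$, the sum on the left has $(N-1)N^{n-1}$ terms that do not wrap around, each at most $D$. Its other $N^{n-1}$ terms are at most $(N-1)D$, by telescoping along coordinate $i$. So $N^n\phi(0)\le2nN^nD$, and
\begin{equation}\label{Dbound}
D\ge\frac{J(n-1)}{4N\sqrt n}\ge\frac{J\sqrt n}{8N}.
\end{equation}

\emph{Step 4: reduction to one neuron.} We can write
\[
V_i(y)=\sum_{a\in\Z}\chi(Ny_i-a)\nabla f_a(y),\qquad f_a(y)=\frac1{N\sqrt n}\sum_{j\ne i}\tilde u_a(y_j).
\]
On $[\frac bN,\frac{b+1}N]$ we have $\tilde u_a(t)=u_a[b]+(u_a[b+1]-u_a[b])\,\chi(Nt-b-1)$. So \eqref{increments} gives $|\tilde u_a'|\le CN$ and $|\tilde u_a''|\le CN^2$. Therefore $|\nabla f_a|\le C$ and $\|\nabla^2f_a\|\le CN$.

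Fix a smooth $\theta$ supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. For $\tau\in\{0,1,2,3\}$ and $\alpha\in\{0,\pi/2\}$, put
\[
g_{\tau,\alpha}=\sum_{a\in\tau+4\Z}\chi(Ny_i-a)\cos(Nf_a+\alpha),\qquad
h_{\tau,\alpha}=\frac1N\sum_{a\in\tau+4\Z}\theta(Ny_i-a)\sin(Nf_a+\alpha).
\]
The terms of each sum have disjoint supports. Differentiating one term and using $N\le4R$ gives \eqref{gh}. Where $|Ny_i-a|<1$ with $a\in\tau+4\Z$, we have $h_{\tau,\alpha}=\sin(Nf_a+\alpha)/N$. Hence
\[
g_{\tau,\alpha}\nabla h_{\tau,\alpha}=\sum_{a\in\tau+4\Z}\chi(Ny_i-a)\cos^2(Nf_a+\alpha)\nabla f_a .
\]
These eight fields add up to $V_i$. By \eqref{Dbound}, a translate $(g,h)$ of one such pair satisfies
\[
|(T^{q+e_i/N}-T^q)(g\nabla h)|\ge\frac{J\sqrt n}{64N}
\]
for some $q$ and $i$. Cut the segment from $q$ to $q+e_i/N$ into $\lceil1/(N\delta)\rceil$ equal steps, each of length at most $\delta$. Since $N\delta\le4$, there are at most $5/(N\delta)$ steps. One of them changes the value by at least $J\sqrt n\,\delta/320$.
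\end{proof}

\begin{proof}[Proof of Theorem~\ref{stable}, Part 1]
Let $R=\min\{\beta,1/\delta\}$. By Theorem~\ref{structure}, Lemma~\ref{lower} applies to $T^x=T_F^{x,x'}$. With the resulting $g,h$ and a positive integer $k$, define
\begin{equation}\label{realize}
H(y)=\Big(\frac{h(y)}k,\frac y2\Big),\qquad
G(z,v)=F(2v)+\frac{g(2v)}{kR}\sin\Big(R\Big(z-\frac{h(2v)}k\Big)\Big).
\end{equation}
This layer computes $F$, and its first neuron has field $g\nabla h/k^2$.

By \eqref{gh}, $\|DH\|^2\le\frac14+C/k^2$, and $DH$ is $(CR/k)$-Lipschitz. The first term of $G$ has gradient norm at most $1/2$ and Hessian norm at most $\beta/2$. The second has gradient norm at most $C/k$ and Hessian norm at most $CR/k$. Since $R\le\beta$, the layer lies in $\NN_\beta$ when $k$ is a large enough absolute constant. Its first score differs at $x$ and $\bar x$ by at least $\Lambda/(640k^2)$.
\end{proof}

\section{Proof of Theorem~\ref{stable}, Part 2}\label{appupper}

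Write $S^x(\om)=\E\int_\g\om$, where $\g$ is the soft-threshold path from $x'$ to $x$.

\begin{lemma}\label{upper}
Let $\om$ be a Borel field with $|\om|\le1$ everywhere. If $\beta<\infty$, suppose also that $\om$ is $2\beta$-Lipschitz. Then $|S^x(\om)-S^{\bar x}(\om)|\le40\Lambda$ whenever $|x-\bar x|\le\delta$.
\end{lemma}

\begin{proof}
Let $R=\min\{\beta,1/\delta\}$, and let $\odot$ be the coordinatewise product. Suppose first that $x$ and $\bar x$ lie in one closed orthant about $x'$. That is, $x=x'+\sigma\odot d$ and $\bar x=x'+\sigma\odot\bar d$ with $\sigma\in\{\pm1\}^n$ and $d,\bar d\ge0$. Define
\[
W_i(v)=\sigma_i\,\om^{(i)}(x'+\sigma\odot v_+)\,\mathbf 1[v_i>0].
\]
Then $|W|\le1$, and the substitution $s=1-t$ gives
\[
S^x(\om)=\int_0^1\E\big[W(d-sZ)\cdot Z\big]\,ds .
\]
The same formula holds for $\bar x$ with $\bar d$.

\emph{Times $s\ge1/R$.} The density $f$ of $Z_i$ is $C^1$ on $\R$, with $\int f'=0$ and $\int_1^2f'^2/f=4\pi^2$. So the joint density $p$ of $Z$ satisfies, for every $u\in\R^n$,
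\[
\int|p(z+u)-p(z)|\,dz\le\int|u\cdot\nabla p|=\E\Big|\sum_iu_i\frac{f'(Z_i)}{f(Z_i)}\Big|\le2\pi|u| .
\]
The last step is Cauchy--Schwarz for a sum of independent centered terms.

Take $u=(\bar d-d)/s$, so that $|u|\le\delta/s\le1$. Put $b(z)=W(d-sz)\cdot z$. Then
\[
W(\bar d-sZ)\cdot Z=b(Z-u)+W(\bar d-sZ)\cdot u .
\]
We have $|b|\le3\sqrt n$ on the supports of $Z$ and $Z-u$. So the two expectations differ by at most $(6\pi\sqrt n+1)|u|\le20\sqrt n\,\delta/s$. These times contribute at most $20\sqrt n\,\delta\log R$.

\emph{Times $s<1/R$.} If $R=1/\delta$, each integrand is at most $2\sqrt n$ in absolute value, so these times contribute at most $4\sqrt n\,\delta$.

Otherwise $R=\beta<\infty$. Use the same $Z$ for both paths, which then stay within $\delta$ of each other. The change in $\om$ contributes at most $\beta^{-1}\cdot2\sqrt n\cdot2\beta\delta=4\sqrt n\,\delta$. The $i$-th indicators differ for a time $|d_i-\bar d_i|/Z_i$, which contributes at most $\sum_i|d_i-\bar d_i|\le\sqrt n\,\delta$ in all.

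In either case the total over $0\le s\le1$ is at most $20\Lambda$.

For general $x,\bar x$, let $x^0$ agree with $x'$ in the coordinates where $x-x'$ and $\bar x-x'$ have strictly opposite signs, and with $x$ elsewhere. Then $x^0$ is within $\delta$ of each of $x$ and $\bar x$, and shares a closed orthant with each. Apply the first case twice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stable}, Part 2]
$\ST$ is admissible by Theorem~\ref{paths}. For suitable signs $\varepsilon_j$, the sum to be bounded equals $S^x(\om)-S^{\bar x}(\om)$, where
\begin{equation}\label{signed}
\om=\sum_j\varepsilon_j\om_j=(DH)^\top\operatorname{diag}(\varepsilon)\,(\nabla G\circ H).
\end{equation}
For a layer in $\NN_\beta$, this field satisfies $|\om|\le1$ and is $2\beta$-Lipschitz. Apply Lemma~\ref{upper}.
\end{proof}

\section{Proof of Theorem~\ref{stable}, Part 3}\label{apprelu}

\begin{proof}
\emph{Upper bound.} A nonconstant affine function has a fixed nonzero sign at $y+(\varepsilon,\dots,\varepsilon^n)$ for all small $\varepsilon>0$. So the lexicographic rule evaluates a step field on an open cell whose closure contains $y$. The resulting representative is Borel and depends additively on the field. It is bounded by the field's essential supremum.

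Let $h$ be piecewise linear. A segment meets each closed cell in an interval. So at all but finitely many points $y$ of the segment, every closed cell containing $y$ also contains a neighborhood of $y$ in the segment. At those points the representative of $\nabla h$ gives the true derivative of $h$ along the segment. Soft-threshold paths are polygonal, so $S^x(\nabla h)=h(x)-h(x')$. By Theorem~\ref{structure}, $\ST$ is admissible.

For a layer in $\NN_{\rm ReLU}$, the field \eqref{signed} has norm at most $1$ almost everywhere. Lemma~\ref{upper} with $\beta=\infty$ applies to its representative.

\emph{Lower bound.} Put $T^x=T_F^{x,x'}$. Call $x,\bar x\in K$ \emph{neighbors} if they differ in one coordinate by at most $\delta$. Let $M$ be the supremum of $|A_1(x)-A_1(\bar x)|$ over neighbors and over layers in $\NN_{\rm ReLU}$ with $n+1$ neurons that compute $F$. It suffices to prove $M\ge c\Lambda$, and we may assume $M<\infty$.

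Let $g$ be a step function with $|g|\le1$, and let $h$ be piecewise linear and $1$-Lipschitz. With $\Delta_g$ from \eqref{plresponse}, put
\[
H(y)=\big(h(y)/4,\;y/2\big),\qquad G(z,v)=F(2v)+\tfrac18\Delta_g\big(2v,\;z-h(2v)/4\big).
\]
This layer is tie-free and computes $F$. The argument of $\Delta_g$ is $4$-Lipschitz in $(z,v)$, so the layer lies in $\NN_{\rm ReLU}$. Its first field is $g\nabla h/32$. After rational rescaling, all step functions $g$, all piecewise linear $h$ and all neighbors satisfy
\begin{equation}\label{plbound}
|(T^x-T^{\bar x})(g\nabla h)|\le32M\,\sup|g|\,\Lip(h).
\end{equation}

Taking $h=y_i$ shows that $T^x-T^{\bar x}$ is continuous in the $L^\infty$ norm. Every $x\in K$ is joined to $x'$ by a finite chain of neighbors. So $T^x-T^{x'}$ extends continuously and additively to the $L^\infty$ closure of the step fields.

Let $\Pi:\R^n\to K$ clip each coordinate to $[0,1]$. For a smooth field $\om$, let $\Pi^*\om$ have components $\mathbf 1[0<y_i<1]\,\om^{(i)}(\Pi y)$. By uniform continuity on $K$, it lies in that closure. Define
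\[
\hat T^x(\om)=(T^x-T^{x'})(\Pi^*\om).
\]
For smooth $h$, let $h_k$ interpolate $h$ linearly on the standard triangulation of $K$ with grid spacing $1/k$. On each simplex, each partial derivative of $h_k$ is a difference quotient of $h$ along an axis-parallel edge. Hence $\nabla(h_k\circ\Pi)\to\Pi^*\nabla h$ in $L^\infty$, and $h_k\to h$ on $K$. By \eqref{exact}, $\hat T^x(\nabla h)=h(x)-h(x')$.

Apply Lemma~\ref{lower} to $\hat T^x$ with $R=1/\delta$, obtaining $g,h$ and neighbors $x,\bar x$. Choose step functions $g_k\to g\circ\Pi$ in $L^\infty$ with $|g_k|\le1$. Then $g_k\nabla(h_k\circ\Pi)\to\Pi^*(g\nabla h)$ in $L^\infty$, and $\limsup_k\Lip(h_k\circ\Pi)\le C$. Passing to the limit in \eqref{plbound} gives $\Lambda/640\le32CM$.
\end{proof}

\section{Proof of Theorem~\ref{asi}}

\begin{proof}
\emph{Upper bound.} Let $\om$ be as in \eqref{signed}. The integral $\int_0^1\om(x'+t(x-x'))\cdot(x-x')\,dt$ is at most $\sqrt n$ in absolute value. When $x$ moves by at most $\delta$, it changes by at most $\delta+\sqrt n\int_0^12\beta t\delta\,dt\le2\sqrt n\,\beta\delta$. Together these give the bound $2\Lambda'$.

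\emph{Lower bound.} Take $F=0$, $T^x=T_0^{x,0}$ and $R=\min\{\beta,1/\delta\}$. Put $a(t)=\sin(\pi t/2)$ and $h_i(y)=n^{-1/2}\sum_{j\ne i}a(y_j)$. Then
\[
\sum_ia(y_i)\nabla h_i=\nabla\Big(n^{-1/2}\sum_{i<j}a(y_i)a(y_j)\Big).
\]
By \eqref{exact} at the input $\mathbf 1=(1,\dots,1)$, some $i$ satisfies
\[
T^{\mathbf 1}\big(a(y_i)\nabla h_i\big)\ge\frac{n-1}{2\sqrt n}\ge\frac{\sqrt n}4 .
\]
Let $g(y)=a(Ry_i)$ and $h=h_i$. These satisfy \eqref{gh}. Let $x^t$ be $\mathbf 1$ with its $i$-th coordinate replaced by $t$.

Apply \eqref{pull} to the map that scales coordinate $i$ by $1/R$. It gives $T^{x^{1/R}}(g\nabla h)\ge\sqrt n/4$. The reflection $y_i\mapsto-y_i$ fixes $x^0$ and the baseline, and it pulls $g\nabla h$ back to $-g\nabla h$. So \eqref{pull} also gives $T^{x^0}(g\nabla h)=0$.

Cut the segment from $x^0$ to $x^{1/R}$ into $\lceil1/(R\delta)\rceil\le2/(R\delta)$ equal steps. Each has length at most $\delta$, and one changes the value by at least $\sqrt n\,R\delta/8=\Lambda'/8$. The layer \eqref{realize} with $F=0$ lies in $\NN_\beta$ and turns this into a change of at least $\Lambda'/(8k^2)$ in one score.
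\end{proof}

\end{document}
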